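# Adversarial Bandits with Renewable Corruption Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial bandits with targeted corruptions, an attacker sees the selected arm and then alters its reward. With $K$ arms, existing guarantees charge the learner $K$ times the attacker's total budget. We ask what happens when the budget is renewed over time and cannot all be saved. If the attacker spends at most $\Phi(n)$ in any $n$ consecutive rounds, we show that the minimax regret over $T$ rounds is
$$\widetilde\Theta\big(\sqrt{KT}+K\,\Phi(\lceil T/K\rceil)\big).$$
Up to logarithmic factors, $K$ evenly spaced renewals of a budget therefore do no more harm than granting it once. For an attacker with savings capacity $\sigma$ and income $\rho$ per round, our algorithm `ProbeRb` has regret $\widetilde O(\sqrt{KT}+K\sigma+\rho T)$ without knowing $\rho$. Moreover, for every bandit algorithm, one setting of `ProbeRb` matches it up to logarithmic factors for all functions $\Phi$ simultaneously. These results require the rewards to be fixed in advance. Against an adaptive adversary, the factor $K$ on the total budget returns.

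## 1 Introduction

Yang et al. [1] introduced non-stochastic bandits with two opponents. An oblivious *adversary* fixes the rewards, and an *attacker* corrupts the reward of the selected arm after seeing the selection. For a known total budget $C$, their algorithm `ExpRb` has the regret bound $O(\sqrt{KT\log K}+KC\log T)$. The factor $K$ on $C$ is necessary [5, 6], and later work keeps it [7, 8].

The motivating example in [1] is routing under a denial-of-service attack, where the budget represents what the attacker can do without being detected. Such a resource is usually renewable. Standard traffic and denial-of-service models bound the activity in *every* interval of length $n$ by $\sigma+\rho n$ [9, 10]. This is the *leaky bucket* constraint. Treating it as a total budget gives regret $\widetilde O(\sqrt{KT}+K\sigma+K\rho T)$, which is vacuous once $\rho\ge1/K$. This paper asks: **does the learner have to pay a factor $K$ for corruption that the attacker cannot save up?**

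The difficulty is that the two opponents call for opposite behavior. Against the attacker, the learner should stay on an arm until the bucket is empty. Against the adversary, she should randomize often, since a learner who rarely switches arms cannot achieve $\sqrt T$ regret [12]. Running `Exp3` on batches of length $\ell$, as in [11], gives $\widetilde O(\sqrt{KT\ell}+\sigma T/\ell+\rho T)$, which is a $T^{2/3}$ rate. We show that neither this loss nor the factor $K$ is necessary.

**Table 1:** Regret against a leaky bucket with $\sigma\ge1$. Logarithmic factors are omitted, and all entries are capped at $T$.

| Reference | Adversary | Regret | Needs $\rho$ |
|---|---|---|---|
| Yang et al. [1] | oblivious | $\sqrt{KT}+K\sigma+K\rho T$ | yes |
| Di and Gu [8] | adaptive | $\sqrt{KT}+K\sigma+K\rho T$ | yes |
| Batched `Exp3` | oblivious | $(K\sigma)^{1/3}T^{2/3}+\rho T$ | no |
| **This work**, upper and lower bound | oblivious | $\sqrt{KT}+K\sigma+\rho T$ | no |
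| **This work**, lower bound | adaptive | $\sqrt{KT}+K\sigma+K\rho T$ | – |

### 1.1 The Corruption Model

We keep the protocol of [1] and impose the budget on every interval: the corruption in any $n$ consecutive rounds is at most $\Phi(n)$. The original model with budget $C$ is the case $\Phi(n)=\min\{n,C\}$. The leaky bucket is $\Phi(n)=\min\{n,\sigma+\rho n\}$. The attacker remains targeted, so she may spend her entire income on one rarely selected arm.

### 1.2 Summary of Contributions

#### 1.2.1 Vulnerability and Regret Lower Bounds

Theorem 1 lower bounds the regret of any algorithm under attack in terms of its regret without attack. Theorem 2 shows that the price $K\Phi(T)$ is unavoidable when rewards are adaptive. An improvement on [1, 8] must therefore use obliviousness.

#### 1.2.2 Robust Algorithm Design and Regret Analysis

Our main result, Theorem 4, concerns an attacker who receives a fresh budget $\gamma$ in each of $m$ periods. Without knowing $m$ or the periods, `ProbeRb` has regret $\widetilde O((K+m)\gamma+T/\gamma)$. The corruption term in earlier bounds is $Km\gamma$. The theorem determines, up to logarithmic factors, the minimax regret for every $\Phi$ (Corollary 5) and the best trade-offs when $\Phi$ is unknown (Corollary 6). Related work is discussed in §A.

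## 2 Preliminaries and Problem Statement

### 2.1 Adversarial Bandits with Targeted Corruptions

Let $2\le K\le T$. Reward vectors $x(t)\in[0,1]^K$ are fixed before play. In round $t$ the learner selects $I_t$. The attacker, who may see all of the learner's random choices so far, then chooses $a(t)$. The learner receives $\tilde x(t)=x_{I_t}(t)-a(t)\in[0,1]$. As in [1],
$$\mathrm{REGRET}(T,\mathcal A)=\max_i\sum_{t=1}^T x_i(t)-\mathbb E\sum_{t=1}^T\tilde x(t).$$
The notation $\widetilde O,\widetilde\Theta$ hides only absolute constants and fixed powers of $\log T$.

### 2.2 Renewable Budgets

**Definition 1** *A budget curve is a nondecreasing function $\Phi:[T]\to[0,\infty)$ such that $\Phi(n)/n$ is nonincreasing and $\Phi(1)\le1$. An attacker is $\Phi$-regulated if, in every run, $\sum_{t\in v}|a(t)|\le\Phi(|v|)$ for every interval $v\subseteq[T]$.*

Let $\mathcal R_\Phi(\mathcal A)$ be the supremum of the regret over all rewards and all $\Phi$-regulated attackers. Let $\mathcal R_0(\mathcal A)$ be the same quantity without an attacker. The lower bound of Auer et al. [2] gives
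$$\mathcal R_\Phi(\mathcal A)\ge\mathcal R_0(\mathcal A)\ge\sqrt{KT}/20.\tag{1}$$

Our main upper bound needs only the following weaker restriction.

**Definition 2** *A $(\gamma,m)$-attacker is one for which $[T]$ has a partition into at most $m$ intervals, called periods, with corruption at most $\gamma$ in each. The partition is fixed before play and is unknown to the learner.*

If $\Phi(n)\le\gamma$, then a $\Phi$-regulated attacker is a $(\gamma,\lceil T/n\rceil)$-attacker.

**Remark 2.1** Measuring the learner's return by uncorrupted rewards changes the regret by at most the total corruption. All our upper bounds therefore hold for that notion too, up to constants.

## 3 Vulnerability and Regret Lower Bounds

Both theorems of this section allow the algorithm to know $\Phi$. They are proved in §B.

**Theorem 1** *Let $\Phi$ be a budget curve and $n\in[T]$. If $\mathcal R_0(\mathcal A)\le K\Phi(n)/8$, then $\mathcal R_\Phi(\mathcal A)\ge T\Phi(n)/(4n)$.*

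In the next theorem only, $x(t)$ may depend on $I_1,\dots,I_{t-1}$, and the benchmark is $\max_i\mathbb E\sum_tx_i(t)$.

**Theorem 2** *For every algorithm and budget curve $\Phi$, some adaptive adversary and $\Phi$-regulated attacker force regret at least $\min\{K\Phi(T)/64,\ T\Phi(1)/8\}$.*

For example, take $\sigma=1$, $\rho=1/K$ and $T=K^3$. Adaptive rewards force regret $T/64$. With oblivious rewards, Proposition 3 below gives $O(\sqrt{KT\log T})$.

## 4 The `ProbeRb` Algorithm

The algorithm runs in phases $P_1,P_2,\dots$. During a phase it holds a fixed distribution $p$ over arms. The *advantage* of arm $i$ on an interval $v$ is
$$S_i(v)=\sum_{t\in v}\big(x_i(t)-\langle p,x(t)\rangle\big),\qquad\text{so that }\langle p,S(v)\rangle=0.$$
Here $p$ is always that of the phase under discussion, and $x(t)=0$ for $t>T$.

**Probes.** A probe $w$ is an arm $A_w\sim p$ that is kept for an interval of rounds. Each live probe has a weight $u_w(t)$, and $u_0(t)=1-\sum_wu_w(t)$. The learner draws an index $\kappa_t$ according to these weights. She plays $A_w$ if $\kappa_t=w$, and a fresh sample from $p$ if $\kappa_t=0$. The *score* $\hat S_w$ starts at zero and, while the probe is live, changes by
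$$d_w(t)=\tilde x(t)\left(\frac{\mathbb 1\{\kappa_t=w\}}{u_w(t)}-\frac{\mathbb 1\{\kappa_t=0\}}{u_0(t)}\right).\tag{2}$$
The score estimates the advantage of $A_w$. Since there are few probes, their weights can be large, and the attacker has little leverage on the scores.

**Updates.** Each probe receives a *credit* $c_w$. Let $C_i^j$ be the total credit of the probes of arm $i$ in phase $j$, and let $g_i^j=C_i^j/p_i^j$. Starting from the uniform $p^1$, we take log-barrier steps over the simplex:
$$p^{j+1}=\arg\max_p\ \big\{\eta\langle p,g^j\rangle-B(p,p^j)\big\},\qquad B(q,p)=\sum_i\Big(\frac{q_i}{p_i}-1-\ln\frac{q_i}{p_i}\Big).\tag{3}$$

**A single-scale version.** `ProbeRb-1`$(\ell)$ uses phases of length $\ell$, the last possibly shorter. Each phase has one probe, with weight $\frac12+\hat S/(16\ell)$. Its credit is its final score, and $\eta=1/(32\ell)$. Raising the weight with the score is a bet that earns about $\hat S^2/(32\ell)$. This profit cancels the variance term of (3), which is the term that makes ordinary batching expensive.

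### 4.1 Robust Estimator and Intuitions

One scale is not enough when the attacker can save a lot. Short probes can each be biased, while long probes produce large credits and force a small $\eta$. We therefore use all scales at once.

In a phase starting at round $s$, the *dyadic intervals* of level $k$ are $\{s+j2^k,\dots,s+(j+1)2^k-1\}$ for $j\ge0$. Let $L=\lceil\log_2T\rceil$. Dyadic intervals of levels $1,\dots,L$ are called *windows*, and each carries one probe. Given a robustness parameter $\gamma\ge\lambda:=64L$, set
$$\mu=\lambda^{-2},\quad r=4\lambda^2\gamma,\quad h=\lambda^2r,\quad H=\lambda^2h,\quad M=\lambda^3,\quad \eta=\frac{L}{4M^2h}.$$
Here $r$ is the accuracy of a score, $h$ is a clipping level, and $H$ is the loss at which a probe is abandoned. Writing $[y]_h$ for $y$ clipped to $[-h,h]$, define
$$z(y,y')=[y]_h+[y']_h-[y+y']_h,\qquad u(y)=\mu+\frac1{4L}\min\{1,\,y^+/r\}.$$

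---
**Algorithm 1** `ProbeRb`$(\gamma)$. In each round $t$:

1. For each window $w$ of the current phase that starts at $t$, draw $A_w\sim p$ independently and make its probe live.
2. Play with weights $u_w(t)=u(\hat S_w)$ on the live probes. Update their scores by (2).
3. *Retire* each live probe with $\hat S_w\le-H$. It is no longer live.
4. Close each window $w$ that ends at $t$. If its probe was retired, set $c_w=h$. Otherwise let $\hat y,\hat y'$ be the score increments on its two halves, and set
$$c_w=\max\{z(y,y'):|y-\hat y|\le r,\ |y'-\hat y'|\le r\}.$$
5. If the phase has issued at least $M$ nonzero credits, or $t=T$, then close every unfinished window with credit $h$, apply (3), and end the phase.
---

At most $L$ probes are live, so $u_0(t)\ge1/2$. The design rests on three observations.

(i) The values of $z$ telescope over the dyadic tree to the advantage of an arm. Since $z$ vanishes near the origin, the attacker has no effect on a window where the true advantage is small and she can spend only $\gamma$.

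(ii) Windows with a large advantage do incur estimation error. If there are many of them, however, the bets earn more than the errors cost.

(iii) The attacker can influence when a phase ends. Giving interrupted probes the largest possible credit prevents her from using this to hide a good arm.

## 5 Regret Analysis

### 5.1 Summary and Highlights of the Results

**Proposition 3** *For every budget curve $\Phi$ and $\ell\in[T]$,*
$$\mathcal R_\Phi(\texttt{ProbeRb-1}(\ell))\le1+32K\ell\ln T+\lceil T/\ell\rceil\big(10\Phi(\ell)+\tfrac12\big).$$

For a leaky bucket, tuning $\ell$ using $\sigma$ alone gives $O(\sqrt{(1+\sigma)KT\log T}+\rho T)$. The coefficient of $\rho T$ is an absolute constant. The full algorithm also obtains the right dependence on $\sigma$.

**Theorem 4** *Let $\gamma\ge\lambda$. For every $m\ge1$ and every $(\gamma,m)$-attacker,*
$$\mathrm{REGRET}(T,\texttt{ProbeRb}(\gamma))=O\Big(K\gamma\log^{10}T+\big(m\gamma+T/\gamma\big)\log^5T\Big).$$

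**Corollary 5 (Minimax regret)** *For every budget curve,*
$$\inf_{\mathcal A}\mathcal R_\Phi(\mathcal A)=\widetilde\Theta\big(\sqrt{KT}+K\Phi(\lceil T/K\rceil)\big).$$

**Corollary 6 (Unknown budget)** *For every algorithm $\mathcal A$ there is a $\gamma$ such that $\mathcal R_\Phi(\texttt{ProbeRb}(\gamma))=\widetilde O(\mathcal R_\Phi(\mathcal A))$ for all budget curves $\Phi$ simultaneously.*

**Remark 5.1** The income may vary over time. Suppose $\sum_{t\in v}|a(t)|\le\sigma+\sum_{t\in v}\rho_t$ on every interval, for a fixed unknown sequence $\rho_t\in[0,1]$. Take $\gamma=\max\{\lambda,\sqrt{T/K},2\sigma\}$. Cutting time greedily into periods of income at most $\gamma/2$ gives $m\le1+4\sum_t\rho_t/\gamma$. The regret is therefore $\widetilde O(\sqrt{KT}+K\sigma+\sum_t\rho_t)$.

### 5.2 Regret Analysis of `ProbeRb`

Let $i^*$ be a best arm and $q=(1-\frac1T)e_{i^*}+\frac1{KT}\mathbf 1$. Define the *profit* of the probes by $G=\mathbb E\sum_t\sum_wu_w(t)d_w(t)$. By (2),
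$$\tilde x(t)=\tilde x(t)\frac{\mathbb 1\{\kappa_t=0\}}{u_0(t)}+\sum_wu_w(t)d_w(t).$$
With $x_{I_t}(t)$ in place of $\tilde x(t)$, the first term on the right has conditional mean $\langle p,x(t)\rangle$. Hence, for both versions of the algorithm,
$$\mathrm{REGRET}\le1+\mathbb E\sum_j\langle q,S(P_j)\rangle-G+\mathbb E\sum_t\frac{|a(t)|}{u_0(t)}.\tag{4}$$

Call a window *complete* if it is contained in its phase. Let $J$ be the expected number of phases, and put
$$N=\mathbb E\sum_{w\text{ complete}}\sum_ip_i\mathbb 1\{S_i(w)>2r\},\qquad X=L\mu N,$$
$$m'=m+2T/\gamma^2,\qquad W=L(J+m').$$
Thus $X$ measures the opportunities for profit, and $W$ will bound the expected number of unreliable windows. The following lemmas hold under the assumptions of Theorem 4 and are proved in §C.

**Lemma 7** $\ \mathbb E\sum_j\langle q,S(P_j)\rangle\le4KM^2h+144rX+14hW.$

**Lemma 8** $\ G\ge493rX-8hW-m\gamma-T/(16\gamma)-1.$

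**Lemma 9** $\ hW\le4hLm'+2rX.$

**Proof of Theorem 4.** The last term of (4) is at most $2m\gamma$. Lemmas 7 and 8 give
$$\mathrm{REGRET}\le2+3m\gamma+\frac T{16\gamma}+4KM^2h+22hW-349rX.$$
By Lemma 9, the last two terms sum to at most $88hLm'$. Substituting $h=4\lambda^4\gamma$ and $M=\lambda^3$ finishes the proof. $\square$

## 6 Concluding Remarks

With oblivious rewards, the minimax regret depends on a targeted attacker only through what she can spend in $T/K$ rounds, up to logarithmic factors. With adaptive rewards, her total budget matters. Our bounds are in expectation and assume a known horizon. The logarithmic powers in Theorem 4 are large and have not been optimized, so Proposition 3 is the more useful bound at moderate horizons. The correct logarithmic factors remain open.

## 7 Broader Impacts

This work is theoretical. It suggests that a rate limiter can protect a learning system considerably better than a total-budget analysis indicates, provided that exploration is organized to take advantage of it.

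# Supplementary Material

## A Related Work

### A.1 Bandits with Corruptions

Attackers who act before seeing the arm were studied in [3, 4]. For targeted attackers with total budget $C$, the $\Omega(KC)$ lower bound and the obstacles posed by an unknown budget appear in [5, 6]. Theorem 1 adapts their arm-hiding argument, also used in [1], to a budget curve.

For adversarial rewards, Liu et al. [7] and Di and Gu [8] treat linear bandits with adaptive adversaries. Specialized to $K$ arms, [8] gives $\widetilde O(\sqrt{KT}+KC)$. These works use only the total corruption. Corollary 5 recovers that rate for oblivious rewards when $\Phi(n)=\min\{n,C\}$, and improves the corruption term by up to a factor $K$ for other curves. We know of no earlier minimax result for renewable targeted budgets.

### A.2 Related Techniques

Optimistic compensation for corruption is the idea behind `ExpRb` [1]. The log-barrier update is standard; see [13]. Betting on a running advantage appears in [14], and using negative regret to pay for variance appears in [15, 16]. Small pools of sampled experts are central to learning with bounded memory [17].

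In work on switching regret, Qian and Wei [18] use negative regret and separate oblivious from adaptive adversaries. Zhang [19] challenges a main distribution on dyadic intervals. Our telescoping over independently sampled levels is in the spirit of multilevel Monte Carlo [20]. The ingredients specific to this paper are the clipped estimator $z$ and the comparison of its error with the profit of the probes.

## B Proofs of Theorems 1 and 2

We may assume $\Phi(1)>0$. For $\Delta\in(0,1]$, the *null instance* has no attacker, arm 1 always pays $\Delta/2$, and all other arms pay $0$. Let $\tau_i$ be the number of pulls of arm $i$ in this instance. The regret is $\frac\Delta2\sum_{i\ne1}\mathbb E\tau_i$, so some $i\neq1$ satisfies
$$\mathbb E\tau_i\le\frac{4\mathcal R_0(\mathcal A)}{\Delta K}.\tag{5}$$

**Proof of Theorem 1.** Take $\Delta=\Phi(n)/n$. Then $\mathbb E\tau_i\le n/2$, so $\mathbb P(\tau_i\le n)\ge1/2$. Now let arm $i$ pay $\Delta$, and let the attacker reduce its first $n$ pulls to $0$. In $k$ consecutive rounds she spends at most $\Delta\min\{k,n\}\le\Phi(k)$.

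Couple the two runs through the learner's randomness. On $\{\tau_i\le n\}$ they coincide, and the learner collects at most $\Delta T/2$. Otherwise she collects at most $\Delta T$. The regret is at least $\Delta T/4$. $\square$

**Proof of Theorem 2.** We may assume $\mathcal R_0(\mathcal A)\le K\Phi(T)/64$. Take $\Delta=\Phi(1)/2$ and $s=\lceil T\Phi(1)/\Phi(T)\rceil\le2T\Phi(1)/\Phi(T)$.

Modify the null instance so that arm $i$ pays $\Delta$, except that it pays $0$ for the $s-1$ rounds after each pull at which it paid $\Delta$. The attacker reduces every reward collected from arm $i$ to $0$. Her attacks are at least $s$ rounds apart, so in $k$ consecutive rounds she spends at most
$$\Delta(1+k/s)\le\Phi(1)/2+k\Phi(T)/(2T)\le\Phi(k).$$
The learner's observations are exactly those of the null instance. By (5), the regret is at least
$$\Delta(T-s\,\mathbb E\tau_i)-\frac{\Delta T}2\ge\frac{T\Phi(1)}4-\frac{s\Phi(T)}{16}\ge\frac{T\Phi(1)}8.\qquad\square$$

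## C Regret Analysis of `ProbeRb`

### C.1 The Log-Barrier Bound and Proof of Proposition 3

We use the following standard bound. If $\eta|C_i^j|\le1/2$ for all $i,j$, then
$$\sum_j\langle q,g^j\rangle\le\sum_wc_w+\frac{K\ln T}\eta+\eta\sum_{j,i}(C_i^j)^2.\tag{6}$$
Indeed, optimality in (3) gives
$$\eta\langle q-p^j,g^j\rangle=B(q,p^j)-B(q,p^{j+1})+\big[\eta\langle p^{j+1}-p^j,g^j\rangle-B(p^{j+1},p^j)\big].$$
With $y=p_i^{j+1}/p_i^j$ and $\beta=\eta C_i^j$, coordinate $i$ of the bracket is
$$(\beta-1)(y-1)+\ln y\le-\beta-\ln(1-\beta)\le\beta^2.$$
Summing over $j$ proves (6), since $B(q,p^1)\le K\ln T$ and $\sum_j\langle p^j,g^j\rangle=\sum_wc_w$.

**Proof of Proposition 3.** By induction within a phase, the probe's weight lies in $[\frac14,\frac34]$, $|d(t)|\le4$, and $|\hat S|\le4\ell$. Hence (6) applies. If $\hat S_j$ is the final score of phase $j$, then
$$\sum_{t\in P_j}u_w(t)d_w(t)=\frac{\hat S_j}2+\frac{\hat S_j^2-\sum_td_w(t)^2}{32\ell}\ge\frac{\hat S_j}2+\eta\hat S_j^2-\frac12 .$$
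Given the past and that the probe is arm $i$, the mean of $\hat S_j$ is within $4\Phi(\ell)$ of $S_i(P_j)$. Therefore
$$\mathbb E\langle q,S(P_j)\rangle\le\mathbb E\langle q,g^j\rangle+4\Phi(\ell),\qquad \mathbb E\hat S_j\le4\Phi(\ell).$$
The last term of (4) is at most $4\Phi(\ell)$ per phase. On inserting (6) into (4), the terms $\eta\hat S_j^2$ cancel. Each phase then contributes at most $\frac12\mathbb E\hat S_j+8\Phi(\ell)+\frac12\le10\Phi(\ell)+\frac12$. $\square$

### C.2 Properties of the Dyadic Estimator

The function $z$ vanishes on $[-h/2,h/2]^2$. It is 1-Lipschitz in each argument, being a difference of nondecreasing 1-Lipschitz functions of that argument.

Also $|z|\le h$. For $y,y'\ge0$ we have $z\in[0,h]$. For $y\ge0\ge y'$ we have $[y']_h\le[y+y']_h\le[y]_h$, so $z$ lies between $[y']_h$ and $[y]_h$. The other cases are symmetric.

For a window $w$ with halves $w',w''$, define
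$$Z_i(w)=z(S_i(w'),S_i(w'')),\qquad U_i(w)=\mathbb 1\{S_i(w)>2r\},$$
$$V_i(w)=\mathbb 1\{\max(|S_i(w')|,|S_i(w'')|)>h/4\},$$
$$D_i(w)=\mathbb 1\{S_i(v)\le-H/2\text{ for some prefix }v\text{ of }w\}.$$
The next lemma is deterministic. Its last part shows that, on average under $p$, large fluctuations of either sign are controlled by upward ones. These are the fluctuations from which the learner can profit.

**Lemma 10** *Fix a phase $P$, and let all sums run over its complete windows. Put $n_i=\sum_wU_i(w)$ and $\bar n=\sum_ip_in_i$. Then:*

*(a)* $|S_i(P)-\sum_wZ_i(w)|\le Lh$.

*(b)* $\sum_w(S_i(w)-2r)^+\le2Lrn_i$.

*(c)* $\sum_w\langle p,V(w)\rangle\le32L\mu(\bar n+L)$ *and* $\sum_w\langle p,D(w)\rangle\le8L\mu^2(\bar n+2L)$.

*Proof.* (a) The phase is a disjoint union of at most $L$ maximal dyadic intervals $v$. Single rounds are never clipped, so telescoping gives $\sum_{w\subseteq v}Z_i(w)=S_i(v)-[S_i(v)]_h$.

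(b) Every dyadic interval $v$ satisfies
$$S_i(v)\le2r\Big(1+\sum_{w\subseteq v}U_i(w)\Big).$$
This is immediate if $S_i(v)\le2r$, which includes level 0. Otherwise $U_i(v)=1$, and the claim follows by induction on adding the inequalities for the two halves. Consequently, every family $\mathcal V$ of disjoint dyadic intervals in $P$ satisfies
$$\sum_{v\in\mathcal V}(S_i(v)-2r)^+\le2rn_i.\tag{7}$$
Applying (7) to each level proves (b).

(c) Suppose $P$ contains $k$ disjoint intervals, not necessarily dyadic, each with $S_i\le-\theta$, where $\theta\ge8Lr$. Their complement in $P$ consists of at most $k+1$ intervals. Each of these is a disjoint union of at most $2L$ dyadic intervals. By (7),
$$S_i(P)\le-k\theta+4Lr(k+1)+2rn_i,$$
and hence
$$k\le\frac2\theta\big(2rn_i+4Lr-S_i(P)\big).\tag{8}$$
Since $\langle p,S(P)\rangle=0$, the $p$-average of the right side is $4r(\bar n+2L)/\theta$.

Taking $\theta=H/2$ and applying (8) to prefixes of the windows of each level gives the bound for $D$.

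For $V$, fix one of the levels $0,\dots,L-1$. By (8), the $p$-average number of its intervals in $P$ with $S_i<-h/4$ is at most $16\mu(\bar n+2L)$. By (7), the average number with $S_i>h/4$ is at most $2r\bar n/(h/4-2r)\le16\mu\bar n$. Summing over levels finishes the proof. $\square$

From now on, $\sum_w$ runs over all windows that are started. There are at most $LT\le T^2$ of them, and at most $L$ per phase are incomplete. Let $\mathcal F_w$ be the history before the first round of $w$.

Because the rewards are oblivious, the vectors $Z(w),U(w),V(w),D(w)$ are $\mathcal F_w$-measurable, even if $w$ is later interrupted. For any such vector $f(w)$, write $f_w=f_{A_w}(w)$. Whether a window starts in a given round is determined by the past, so
$$\mathbb E\sum_wf_w=\mathbb E\sum_w\langle p,f(w)\rangle.\tag{9}$$
Together with Lemma 10(c) and $LJ\le W$, this gives
$$\mathbb E\sum_wU_w\ge N,\qquad\mathbb E\sum_wV_w\le32X+2W,\qquad\mathbb E\sum_wD_w\le8\mu X+2W.\tag{10}$$

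### C.3 Accuracy of the Probes

Refine the attacker's periods into at most $m'$ intervals, called *pieces*, of length at most $\gamma^2$. A window is *interior* if it lies within one piece, and *straddling* otherwise. This property is $\mathcal F_w$-measurable.

For an interior window, decompose the running score as
$$\hat S_w=S^\circ_w+\xi_w+\alpha_w.\tag{11}$$
Here $S_w^\circ$ is the advantage of $A_w$ over the rounds in which the probe has been live. The term $\alpha_w$ is the contribution of the corruptions $-a(t)$ to (2). The remainder $\xi_w$ is a martingale. Call $w$ *accurate* if $|\hat S_w-S_w^\circ|\le r/2$ at all times.

**Lemma 11** *Given $\mathcal F_w$ and $A_w$, an interior window is accurate with probability at least $1-T^{-3}$.*

*Proof.* Since $u_w\ge\mu$ and $u_0\ge1/2$, we have $|\alpha_w|\le\lambda^2\gamma=r/4$. The martingale $\xi_w$ has at most $\gamma^2$ increments. Each has magnitude and conditional variance at most $2\lambda^2$.

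Freedman's inequality [21] states that a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $\nu$, ever reaches magnitude $y$ with probability at most $2\exp(-y^2/(2\nu+2by/3))$. With $y=r/4=\lambda^2\gamma$, and using $\gamma\ge\lambda$, this is at most
$$2\exp\Big(-\frac1{4/\lambda^2+4/(3\gamma)}\Big)\le2e^{-\lambda/2}\le T^{-3}.\qquad\square$$

Call a window *good* if it is complete, interior and accurate. Let $b_w$ indicate that $w$ is not good. Complete windows of one level are disjoint, also across phases, so at most $L(m'-1)$ complete windows are straddling. Hence
$$\mathbb E\sum_wb_w\le W,\qquad\mathbb E\sum_w\big(\mathbb 1\{w\text{ straddling}\}+T^{-3}\big)\le W.\tag{12}$$

We record three facts about a good window.

- If its probe is retired, then $D_w=1$, because $-H+r/2\le-H/2$.
- If it is not retired, the box in Step 4 contains the true pair of half-advantages. Thus $Z_w\le c_w\le Z_w+4r$.
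- If it is not retired and $V_w=0$, that box lies in $[-h/2,h/2]^2$. Thus $c_w=Z_w=0$.

Since $|c_w|,|Z_w|\le h$, every window therefore satisfies
$$c_w\le Z_w+4rV_w+2h(D_w+b_w),\qquad\mathbb 1\{c_w\ne0\}\le V_w+D_w+b_w.\tag{13}$$

### C.4 Proof of Lemma 7

Every accurate interior window has $c_w\ge Z_w$, since retired and incomplete windows receive credit $h$. By Lemma 11, for every arm $i$,
$$\mathbb E\Big[\frac{c_w\mathbb 1\{A_w=i\}}{p_i}\,\Big|\,\mathcal F_w\Big]=\mathbb E[c_w\mid\mathcal F_w,A_w=i]\ge Z_i(w)-2h\big(\mathbb 1\{w\text{ straddling}\}+T^{-3}\big).$$
By Lemma 10(a), the sum of $Z_i(w)$ over the started windows of a phase $P$ is within $2Lh$ of $S_i(P)$. With (12), we obtain
$$\mathbb E\sum_j\langle q,S(P_j)\rangle\le\mathbb E\sum_j\langle q,g^j\rangle+4hW.\tag{14}$$

The same observation, with (9) and $\langle p,S(P)\rangle=0$, gives $\mathbb E\sum_wZ_w\le2hW$. Using (10), (12), (13) and $\mu h=r$,
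$$\mathbb E\sum_wc_w\le2hW+4r(32X+2W)+2h(8\mu X+3W)\le144rX+9hW.\tag{15}$$

A phase issues at most $M+L\le2M$ nonzero credits, so $\sum_i|C_i^j|\le2Mh$. Thus $\eta|C_i^j|\le1/2$ and $\eta\sum_i(C_i^j)^2\le Lh$. By (6),
$$\mathbb E\sum_j\langle q,g^j\rangle\le\mathbb E\sum_wc_w+4KM^2h+hW.$$
Combining this with (14) and (15) proves the lemma. $\square$

### C.5 Proof of Lemma 8

Write $\psi(y)=\int_0^yu=\mu y+\Psi(y)$. Then $\Psi\ge0$, and $\Psi(y)\ge r/(8L)$ for $y\ge r$. Since $u$ is $1/(4Lr)$-Lipschitz,
$$u(y)\,d\ge\psi(y+d)-\psi(y)-\frac{d^2}{8Lr}.$$
Each $d_w(t)$ has conditional second moment at most $1/u_w+1/u_0\le2\lambda^2$, and at most $L$ probes are live in a round. With $\hat S_w$ now denoting the final score,
$$G\ge\mathbb E\sum_w\Psi(\hat S_w)+\mu\,\mathbb E\sum_w\hat S_w-\frac T{16\gamma}.\tag{16}$$

**The convex term.** A good window with $U_w=1$ and $D_w=0$ is not retired and has $\hat S_w\ge r$. By (10), (12) and $N/(8L)=512X$,
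$$\mathbb E\sum_w\Psi(\hat S_w)\ge\frac r{8L}(N-8\mu X-3W)\ge511rX-hW.\tag{17}$$

**The linear term.** Extend (11) to straddling windows by setting $S_w^\circ=\hat S_w$ and $\xi_w=\alpha_w=0$. Optional stopping gives $\mathbb E\sum_w\xi_w=0$.

A corruption $a(t)$ changes either one score by at most $|a(t)|/\mu$, or at most $L$ scores by at most $2|a(t)|$ each. As $2L\le1/\mu$, we have $\mu\sum_w|\alpha_w|\le m\gamma$.

Let $Y_i(w)$ be $S_i(w)$ clipped to $[-H,2r]$. We claim that
$$S_w^\circ\ge Y_w-2H(D_w+b_w)-T\,\mathbb 1\{w\text{ interior and inaccurate}\}.\tag{18}$$
There are three cases.

- If $w$ is good and $D_w=0$, then $S_w^\circ=S_{A_w}(w)>-H$, so $S_w^\circ\ge Y_w$.
- If $w$ is interior and inaccurate, then $S_w^\circ\ge-T$, $b_w=1$ and $Y_w\le2H$.
- In the remaining case, $D_w+b_w\ge1$ and $S_w^\circ\ge\hat S_w-r/2$. A score falls by at most $2$ per round, so the retirement rule gives $\hat S_w\ge-H-2$. Thus $S_w^\circ\ge2r-2H\ge Y_w-2H$.

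For complete windows, $\langle p,Y(w)\rangle\ge-\sum_ip_i(S_i(w)-2r)^+$ because $\langle p,S(w)\rangle=0$. For the others, $Y_i(w)\ge-H$. By (9) and Lemma 10(b),
$$\mathbb E\sum_wY_w\ge-2LrN-HW.$$
Now sum (18), and use (10), (12), Lemma 11 and $\mu H=h$:
$$\mu\,\mathbb E\sum_w\hat S_w\ge-2rX-hW-2h(8\mu X+3W)-1-m\gamma=-18rX-7hW-1-m\gamma.$$
Inserting this and (17) into (16) proves the lemma. $\square$

### C.6 Proof of Lemma 9

Every phase but the last issues at least $M$ nonzero credits. By (10), (12) and (13), $M(J-1)\le33X+5W$. Hence
$$W\le L(m'+1)+\frac LM(33X+5W).$$
Since $5L/M\le1/2$ and $m'\ge1$, we get $W\le4Lm'+66LX/M$. Multiply by $h$ and use $hL/M=r/64$. $\square$

## D Proofs of Corollaries 5 and 6

**Proof of Corollary 5.** Let $n=\lceil T/K\rceil\le2T/K$. For the upper bound, apply Theorem 4 with $\gamma=\max\{\lambda,\sqrt{T/K},\Phi(n)\}$ and $m=K$, noting that $K\lambda\le\lambda\sqrt{KT}$.

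For the lower bound, either $\mathcal R_0(\mathcal A)>K\Phi(n)/8$, or Theorem 1 gives $\mathcal R_\Phi(\mathcal A)\ge T\Phi(n)/(4n)\ge K\Phi(n)/8$. Combine this with (1). $\square$

**Proof of Corollary 6.** Take $\gamma=\max\{\lambda,20\mathcal R_0(\mathcal A)/K\}$, which does not depend on $\Phi$. By (1),
$$T/\gamma\le K\gamma=\widetilde O(\mathcal R_0(\mathcal A)).$$
Given $\Phi$, let $n$ be the largest element of $[T]$ with $\Phi(n)\le\gamma$, and let $m=\lceil T/n\rceil$. By Theorem 4, it remains to bound $m\gamma$.

If $n=T$, then $m\gamma\le K\gamma$. Otherwise $\Phi(n+1)>\gamma\ge8\mathcal R_0(\mathcal A)/K$, and Theorem 1 yields
$$\mathcal R_\Phi(\mathcal A)\ge\frac{T\gamma}{4(n+1)}\ge\frac{m\gamma}{16}.\qquad\square$$
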